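# A Distribution-Free Phase Transition for Spectral PLS with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Known recovery thresholds for Partial Least Squares (PLS) rely on independent noise entries and homogeneous masks. We show that one change to the algorithm removes these restrictions: delete the diagonals of the two Gram matrices before multiplying them. For independent samples under moment conditions alone, every singular value $\sigma$ of the population cross-covariance with $\sigma^2>\tau$ produces an eigenvalue at $\sigma^2$. All other eigenvalues have modulus at most $\tau+o(1)$, where $\tau$ is an explicit fourth-moment norm. Covariances, dependence between coordinates, missingness patterns and the number of factors may all be unknown. We derive the exact overlaps above the threshold and estimate them consistently from the data, without ground truth or sample splitting. The threshold is optimal for every pair of marginal laws satisfying mild conditions: for each $\gamma<1$ and enough samples per feature, there are couplings with $\sigma^2\ge\gamma\tau$ whose shared direction no algorithm can recover.

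## 1. Introduction

Spectral PLS (PLS-SVD) estimates the structure shared by two views from the singular vectors of their empirical cross-covariance. In high dimensions it succeeds only above a critical signal strength, as in the transition of Baik, Ben Arous and Péché (2005).

Gjølbye et al. (2026) asked where this transition lies when both views have missing entries. For a whitened design, Gaussian noise and independent entry-wise masks, their replica calculation predicted the threshold $\theta_{\rm crit}=(\alpha_x\alpha_y)^{-1/4}\rho^{-1/2}$. Here $\alpha_x,\alpha_y$ are the aspect ratios and $\rho$ is the joint retention probability. They left open other missingness mechanisms, multiple factors and non-Gaussian noise. Their split-half diagnostic becomes informative only at $\sqrt2\,\theta_{\rm crit}$.

In applications, features are correlated, entries go missing in blocks, and dropout depends on the signal. The analyst knows none of these laws. *Is there still a sharp threshold, and can the data reveal how accurate the answer is?*

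We answer both questions for **hollow PLS**, which is PLS-SVD with the diagonals of the Gram matrices set to zero. Let $(x,y)$ be one of $N$ observed, zero-filled samples. A singular value $\sigma$ of $\mathbb E\,xy^\top$ is recovered as soon as $\sigma^2$ exceeds

$$
\tau:=\frac1N\max\Big\{\sup_{S,S'}\mathbb E\big[(x^\top Sx)(y^\top S'y)\big],\ \sup_S\mathbb E\big[(x^\top Sy)^2\big]\Big\},\tag{1}
$$

where the suprema run over matrices of unit Frobenius norm. Missingness, noise and dependence therefore affect this condition through two numbers only, $\sigma$ and $\tau$.

Our contributions are as follows.

- **Distribution-free threshold.** We locate all eigenvalues outside the disc of radius $\tau$, with no independence assumption within a sample.
- **Exact recovery curves.** The overlaps are determined by one linear system, valid for all sub-Gaussian data in the proportional regime.
- **Observable accuracy.** A ratio of two quadratic forms estimates the overlap consistently everywhere above the threshold.
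- **Matching lower bound.** Even an algorithm that knows both marginal laws cannot replace $\tau$ by $\gamma\tau$ for any $\gamma<1$.

## 2. Related Work

**Two-view spectral methods.** Benaych-Georges and Nadakuditi (2012) treat spiked rectangular matrices. Léger and Chatelain (2025) and Mergny and Zdeborová (2025) analyze PLS-SVD on complete data. Li (2025) and Du, Hu and Lepsveridze (2026) reach the sharp thresholds of specific, fully observed Gaussian models, by cycle counts and corrected spectral methods respectively. To our knowledge, no sharp two-view threshold or overlap formula was known under moment conditions alone.

**Missing data and debiasing.** Ipsen and Hansen (2019) studied the transition for PCA with missing entries. The revised version of Gjølbye et al. (2026) shows that their original formula does not describe PLS-SVD when the design is masked. It proves a corrected transition under a spectral condition and leaves noise in both views open. Corollary 4.1 shows that the original formulas are exact for hollow PLS on white Gaussian views.

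Diagonal deletion is a familiar way to remove bias (Florescu & Perkins, 2016; Abbe, Fan & Wang, 2022). The trace of our matrix is the numerator of the modified RV coefficient (Smilde et al., 2009). Kong and Valiant (2017) estimate spectra from cycles of distinct samples. Splitting and asymmetry also remove eigenvalue bias (Yata & Aoshima, 2010; Chen, Cheng & Fan, 2021; Bao et al., 2026).

**Non-backtracking operators and dependent matrices.** Our method adapts the non-backtracking idea of Krzakala et al. (2013) and Bordenave, Lelarge and Massoulié (2018), with matrix weights as in Bordenave and Collins (2019). The closest theorems in form are those of Stephan and Massoulié (2020) and Bordenave, Coste and Nadakuditi (2020). They obtain unbiased outliers outside a disc for matrices with independent entries. Our walks move between samples, which is what allows dependent coordinates.

Bandeira et al. (2024) prove sharp transitions for dependent matrices with isotropic noise. Their extension beyond Gaussian matrices needs summands of vanishing norm, whereas our summands $x_iy_i^\top/N$ have norm of order one. Our lower bound uses the second-moment method, as in Banks et al. (2018).

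## 3. Walk Analysis of PLS with Missing Data

### 3.1. Problem Setup

Let $(x_i,y_i)_{i\le N}$ be independent copies of $(x,y)\in\mathbb R^{D_x}\times\mathbb R^{D_y}$, whose law may depend on $N$. These are the observed vectors, with missing entries set to zero. They form the rows of $X$ and $Y$. Put $D=D_x+D_y$ and $L=\lceil\log^2N\rceil$. The target is the singular value decomposition

$$M:=\mathbb E\,xy^\top=\sum_j\sigma_ju_jv_j^\top .$$

Let $K_x$ and $K_y$ be $XX^\top/N$ and $YY^\top/N$ with their diagonals set to zero. Given a real eigenpair $K_yK_x\psi=\lambda\psi$ with $\lambda>0$, put $\varphi=K_x\psi/\sqrt\lambda$. Hollow PLS outputs

$$
\hat u=\frac{X^\top\psi}{\|X^\top\psi\|},\qquad 
\hat R_x^2=\frac{\sum_{i\ne j}\psi_i\psi_j\,x_i^\top x_j}{\sum_{i,j}\psi_i\psi_j\,x_i^\top x_j},\tag{2}
$$

and defines $\hat v,\hat R_y^2$ in the same way from $(Y,\varphi)$. With the diagonals kept, $(\hat u,\hat v)$ would be a PLS-SVD pair.

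Constants $c,C>0$ do not depend on $N$ and may change from line to line. We write $\|\cdot\|_F$ for the Euclidean norm of a tensor and $\|\cdot\|_q$ for the $L^q$ norm. Let $(x',y')$ be an independent copy of $(x,y)$, and let $\kappa=(x^\top x')(y^\top y')/N^2$.

We assume throughout that $\sum_j\sigma_j\le C$, and we use two moment conditions.

**Assumption A.** We have $D\le N^C$. For $2\le m\le4L$ and all unit vectors $a,b$,

$$N^2\,\mathbb E|\kappa|^m\le C^mN^{-c(m-2)},\tag{3}$$

$$\|\mathbb E[(a^\top x)\,x\otimes y\otimes y]\|_F+\|\mathbb E[(b^\top y)\,y\otimes x\otimes x]\|_F\le CN^{1-c}.\tag{4}$$

**Assumption B.** We have $D\le CN$. For all $q\ge2$ and all unit vectors $a,b$, both $\|a^\top x\|_q$ and $\|b^\top y\|_q$ are at most $(Cq)^C$.

Assumption B constrains each view separately. It covers all uniformly sub-Gaussian or sub-exponential vectors, and it is preserved by any mask independent of the data.

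Under Assumption B, conditioning on the copy shows that $\|x^\top x'\|_q$ and $\|y^\top y'\|_q$ are at most $(Cq)^C\sqrt N$. Hölder's inequality then gives (3) and bounds the squares of the norms in (4) by $CN^{3/2}$. So B implies A.

Under Assumption A,

$$\tau\le N^{-1}\|\mathbb E\,x\otimes x\otimes y\otimes y\|_F=(N^2\,\mathbb E\kappa^2)^{1/2}\le C.\tag{5}$$

### 3.2. Reduction to a Non-Backtracking Operator

Embed the samples in $\mathbb R^D$ as $\xi_i=(x_i,0)/\sqrt N$ and $\eta_i=(0,y_i)/\sqrt N$. Define

$$H_i=\xi_i\eta_i^\top+\eta_i\xi_i^\top,\qquad \mathcal M=N\,\mathbb EH_1=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad \Phi(Q)=N\,\mathbb E[H_1QH_1].$$

Let $\mathcal B$ be the operator on $\mathbb R^N\otimes\mathbb R^D$ with blocks $\mathcal B_{ij}=1_{i\ne j}H_j$. With $\mathsf e=N^{-1/2}(1,\dots,1)^\top$, put

$$R(z)=(I-z\mathcal B)^{-1},\qquad G(z)=(\mathsf e\otimes I)^\top R(z)(\mathsf e\otimes I).$$

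Finally, let $Z=[\xi_1,\dots,\xi_N,\eta_1,\dots,\eta_N]$, $\mathcal K={\rm diag}(K_x,K_y)$ and $J=\begin{pmatrix}0&I_N\\I_N&0\end{pmatrix}$.

**Lemma 3.1** (Non-backtracking form). *We have*

$$\det(I-z\mathcal B)=\det(I-zJ\mathcal K)=\det(I-z^2K_yK_x),\tag{6}$$

$$G(z)=I+z(1-N^{-1})\,Z(J-z\mathcal K)^{-1}Z^\top.\tag{7}$$

*The map $\Phi$ is self-adjoint for the Frobenius inner product, and its norm is $\tau$.*

*Proof.* Let $Z_j=[\xi_j,\eta_j]$ and $Z_j'=[\eta_j,\xi_j]$, so that $H_j=Z_jZ_j'^\top$. Then $\mathcal B=UU'$, where

$$U=((N\mathsf e\mathsf e^\top-I)\otimes I)\,{\rm diag}(Z_j),\qquad U'={\rm diag}(Z_j'^\top).$$

After reordering coordinates, $U'U=J\mathcal K$, which gives (6). Compressing $R=I+zU(I-zU'U)^{-1}U'$ by $\mathsf e\otimes I$ gives (7).

For the last claim, expand

$$HQH=(\eta^\top Q\eta)\,\xi\xi^\top+(\xi^\top Q\xi)\,\eta\eta^\top+(\eta^\top Q\xi)\,\xi\eta^\top+(\xi^\top Q\eta)\,\eta\xi^\top.$$

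Thus $\Phi$ exchanges the two diagonal blocks and exchanges the two off-diagonal blocks. The norms of these two parts are the two terms in (1). Self-adjointness follows from $H=H^\top$. ∎

### 3.3. Main Results: A Distribution-Free Phase Transition

**Theorem 3.2** (Threshold, overlaps and observable accuracy). *Suppose Assumption A holds, and fix $\varepsilon>0$.*

*(i) With probability tending to one, every eigenvalue of $K_yK_x$ of modulus at least $\tau+\varepsilon$ lies within $N^{-c}$ of some $\sigma_j^2$. Moreover, let $t\ge\tau+\varepsilon$ be at distance at least $\varepsilon$ from all the $\sigma_j^2$. Then the eigenvalues of modulus above $t$ match the values $\sigma_j^2>t$ one to one, with multiplicity, to within $N^{-c}$.*

*(ii) Let $(\sigma,u,v)$ be a singular triple of $M$ with $\sigma^2\ge\tau+\varepsilon$, where $\sigma$ is at distance at least $\varepsilon$ from the other singular values. With probability tending to one, the eigenvalue near $\sigma^2$ is real and simple. The overlaps $R_x^2=(\hat u^\top u)^2$ and $R_y^2=(\hat v^\top v)^2$ satisfy*

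$$R_x^2/\hat R_x^2\to1,\qquad R_y^2/\hat R_y^2\to1\qquad\text{in probability.}$$

*(iii) If Assumption B also holds, then in (ii)*

$$R_x^2-\frac1{{\rm tr}\,Q_x}\to0,\qquad R_y^2-\frac1{{\rm tr}\,Q_y}\to0\qquad\text{in probability,}$$

*where $(Q_x,Q_y)$ is the unique solution of*

$$Q_x=uu^\top+\frac{\mathbb E[(y^\top Q_yy)\,xx^\top]}{N\sigma^2},\qquad Q_y=vv^\top+\frac{\mathbb E[(x^\top Q_xx)\,yy^\top]}{N\sigma^2}.\tag{8}$$

*Both traces lie in $[1,\,1+C/(\sigma^2-\tau)]$, so the overlaps stay bounded away from zero.*

**Theorem 3.3** (Optimality for every pair of marginals). *Let $P_x,P_y$ be centered laws with $\|a^\top x\|_4,\|b^\top y\|_4\le C$ for unit $a,b$. Suppose their covariances satisfy $\|\Sigma_x\|_F^2,\|\Sigma_y\|_F^2\ge cD$. For every $\gamma\in(0,1)$ there is $\alpha_0=\alpha_0(\gamma,c,C)$ with the following property. If $D\to\infty$ and $N\ge\alpha_0D$, there is a prior on couplings of $P_x$ and $P_y$ such that:*

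1. *Every coupling has $M=\sigma uv^\top$ with $\sigma^2\ge\gamma\tau$.*
2. *The resulting law of $N$ samples is contiguous to $(P_x\otimes P_y)^{\otimes N}$. Hence no test of independence has both errors tending to zero.*
3. *All unit-vector estimators satisfy $\mathbb E(\hat u^\top u)^2\to0$ and $\mathbb E(\hat v^\top v)^2\to0$.*

Theorem 3.3 is proved in Appendix A.3. We now prove Theorem 3.2.

### 3.4. Walk Analysis

The proof has five steps. We bound moments of centered walks, control the centered resolvent, locate the outliers, read the directions from a residue, and compute their lengths.

Write $f\lesssim g$ for $f\le(\log N)^Cg$. Write $O_\prec(g)$ for a term whose operator norm is $\lesssim g$ with probability tending to one. Put

$$F_i=H_i-\mathcal M/N,\qquad\bar\Phi(Q)=N\,\mathbb E[F_1QF_1]=\Phi(Q)-\mathcal MQ\mathcal M/N,\qquad\bar\tau=\tau+\varepsilon/4.$$

Then $\|\bar\Phi\|\le\bar\tau$ for large $N$.

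**Moments of Centered Walks.** A *word* is a product $a^\top F_{i_1}\cdots F_{i_k}b$ with $k\ge1$ and deterministic unit vectors $a,b$. Its factors are its *positions*. Under Assumption B we also allow one *special* position per word, which carries $F_i^2$ in place of $F_i$.

Fix $p\in\{1,2\}$ words with $n\le4L$ positions in total. A *pattern* is a partition $\pi$ of the positions into blocks such that consecutive positions of a word lie in different blocks and every singleton is special. Its value ${\rm val}(\pi)$ is $N^{|\pi|}$ times the expected product of the words when each block uses its own sample.

Sum the product of the words over any set of labelings in which consecutive labels differ. Since $\mathbb EF_i=0$, the expectation is

$$\sum_\pi c_\pi\,{\rm val}(\pi),\qquad0\le c_\pi\le1,\tag{9}$$

where $c_\pi N^{|\pi|}$ counts the labelings in the set that induce $\pi$.

Form a loopless multigraph on the blocks, with one edge for each pair of consecutive positions. An edge is *simple* if no other edge joins the same two blocks. Let $\mu$ be the largest number of vertex-disjoint simple edges. Let $n_1\le p$ be the number of singletons, and let $\Delta=\sum_{\beta\in\pi}(|\beta|-2)_+$. The *defect* of $\pi$ is

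$$d(\pi)=2(p-n_1)+2\Delta+\mu.$$

**Lemma 3.4** (Pattern bound). *There is $\delta=N^{-c_1}$ with $c_1\in(0,1/4]$, and $c_1=1/4$ under Assumption B, such that for $0\le d_0\le4$, uniformly in the words,*

$$\sum_{\pi:\,d(\pi)\ge d_0}|{\rm val}(\pi)|\lesssim\delta^{d_0}\,\bar\tau^{n/2}.$$

The proof is in Appendices A.1 and A.2.

**The Centered Resolvent.** Let $\mathcal F$ have blocks $1_{i\ne j}F_j$, and let $\Pi=\mathsf e\mathsf e^\top-I/N$. Then $\mathcal B=\mathcal F+\Pi\otimes\mathcal M$. The block $(\mathcal F^k)_{ij}$ is the sum of $F_{i_1}\cdots F_{i_k}$ over labelings with $i_1\ne i$, $i_k=j$ and consecutive labels distinct.

Every pattern on two words without special positions has defect at least 4. By (9) and Lemma 3.4, for each $i$ and $1\le k\le L$,

$$\mathbb E\Big(\sum_ja^\top(\mathcal F^k)_{ij}b\Big)^2+\mathbb E\sum_j\big(a^\top(\mathcal F^k)_{ij}b\big)^2\lesssim\delta^4\bar\tau^k.\tag{10}$$

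Summing over $i$ gives

$$\mathbb E\|(I\otimes a)^\top\mathcal F^k(\Omega\otimes b)\|_F^2\lesssim\delta^4\bar\tau^k\qquad\text{for }\Omega\in\{\mathsf e,\Pi\}.\tag{11}$$

Summing (10) over $i$ and over basis vectors $a,b$ gives $\mathbb E\|\mathcal F^k\|_F^2\le N^C\bar\tau^k$. So with probability tending to one, $\|\mathcal F^k\|\le N^C\bar\tau^{k/2}$ for all $k\le L$.

Put $z_0=(\tau+\varepsilon/2)^{-1/2}$. Since $z_0^2\bar\tau\le1-c$, we get $\|(z_0\mathcal F)^L\|\le N^Ce^{-cL}$. Therefore $R_0(z)=(I-z\mathcal F)^{-1}$ exists on $|z|\le z_0$. It equals $\sum_{k<L}z^k\mathcal F^k$ up to an error smaller than every power of $N$.

**Location of the Outliers.** Since $\sum_j\sigma_j\le C$, we can write $\mathcal M=V\Lambda V^\top$ with $\|V\|_F\le C$ and $\Lambda$ diagonal with entries in $\{0,\pm1\}$. Using zero entries of $\Lambda$, we may include any two prescribed unit vectors among the columns of $V$.

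Let $\Theta(z)=(I\otimes V)^\top R_0(z)(I\otimes V)$. Sum (11) over pairs of columns of $V$, then sum the geometric series in $k$ and apply Markov's inequality. Uniformly on $|z|\le z_0$,

$$\Theta(z)(\Omega\otimes I)=\Omega\otimes V^\top V+O_\prec(\delta^2),\qquad\Omega\in\{\mathsf e,\Pi\}.\tag{12}$$

Define

$$\mathcal D(z)=I-z\,\Theta(z)(\Pi\otimes\Lambda),\qquad\mathcal D_0(z)=I-z\,\mathsf e\mathsf e^\top\otimes V^\top V\Lambda.$$

Then $\mathcal D=\mathcal D_0+O_\prec(\delta^2)$, and

$$\det(I-z\mathcal B)=\det(I-z\mathcal F)\det\mathcal D(z),\qquad\det\mathcal D_0(z)=\prod_j(1-z^2\sigma_j^2),$$

$$\mathcal D_0(z)^{-1}=I+z\,\mathsf e\mathsf e^\top\otimes V^\top(I-z\mathcal M)^{-1}V\Lambda.$$

Outside the discs $\{|1\pm z\sigma_j|<\delta\}$ we have $\|\mathcal D_0^{-1}\|\le C/\delta$. There, every convex combination of $\mathcal D_0$ and $\mathcal D$ is invertible.

Only boundedly many of these discs meet $|z|\le z_0$, so their connected clusters have diameter $O(\delta)$. By the argument principle, $\det\mathcal D$ and $\det\mathcal D_0$ have equally many zeros in each cluster contained in $|z|<z_0$. Neither has zeros outside the discs. Together with (6), this proves (i).

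**Directions and Observable Accuracy.** Let $\Gamma$ be a circle of small fixed radius around $1/\sigma$. The resolvent identity reads

$$R=R_0+zR_0(\Pi\otimes V\Lambda)(I\otimes V)^\top R.\tag{13}$$

It gives $(I\otimes V)^\top R(I\otimes V)=\mathcal D^{-1}\Theta$. By (12), uniformly on $\Gamma$,

$$(I\otimes V)^\top R(z)(\mathsf e\otimes V)=\mathsf e\otimes V^\top(I-z\mathcal M)^{-1}V+O_\prec(\delta^2).\tag{14}$$

In particular, for deterministic unit vectors $a,b$,

$$a^\top G(z)b=a^\top(I-z\mathcal M)^{-1}b+O_\prec(\delta^2).\tag{15}$$

By the previous step, $\Gamma$ encloses exactly one zero $\hat z=\sigma^{-1}+O(\delta)$ of $\det(J-z\mathcal K)$. This zero is simple, and it is real by conjugation symmetry. So $\lambda=\hat z^{-2}$ is a real, simple eigenvalue of $K_yK_x$. The kernel of $J-\hat z\mathcal K$ is spanned by $\chi=(\psi,\varphi)$. The kernel equations give

$$\omega:=\psi^\top K_x\psi=\psi^\top\varphi/\hat z=\varphi^\top K_y\varphi.$$

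The pencil is symmetric and the zero is simple. Hence $\chi^\top\mathcal K\chi=2\omega\ne0$, and $(J-z\mathcal K)^{-1}$ has residue $-\chi\chi^\top/(2\omega)$ at $\hat z$.

With $w=(u,v)$, the residue of $(I-z\mathcal M)^{-1}$ at $1/\sigma$ is $-ww^\top/(2\sigma)$. Integrating (15) over $\Gamma$ and using (7) gives

$$(a^\top Z\chi)(b^\top Z\chi)/\omega=(a^\top w)(b^\top w)+o_{\mathbb P}(1).$$

Taking $a=b=w/\sqrt2$ shows that $\omega>0$. Scale $\chi$ so that $\omega=1$ and $w^\top Z\chi>0$, and put

$$\tilde w=Z\chi=(X^\top\psi,\,Y^\top\varphi)/\sqrt N=:(\tilde u,\tilde v).$$

Then $a^\top\tilde w=a^\top w+o_{\mathbb P}(1)$ for every deterministic unit vector $a$. In particular $u^\top\tilde u\to1$. Since

$$R_x^2=\frac{(u^\top\tilde u)^2}{\|\tilde u\|^2},\qquad\hat R_x^2=\frac1{\|\tilde u\|^2},$$

and likewise for $y$, this proves (ii).

**Closed-Form Overlaps.** Now suppose Assumption B holds, so that $D\delta^4\le C$. Summing (11) over a basis of vectors $a$ gives $R_0(z)(\Pi\otimes V)=O_\prec(1)$ uniformly in $z$.

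Let $G_0(z)=(\mathsf e\otimes I)^\top R_0(z)(\mathsf e\otimes I)$, and include $w/\sqrt2$ among the columns of $V$. Substituting (14) into (13) gives, in Euclidean norm on $\Gamma$,

$$G(z)w=\Big(1+(1-N^{-1})\frac{z\sigma}{1-z\sigma}\Big)G_0(z)w+O_\prec(\delta^2).$$

The function $G_0$ is analytic inside $\Gamma$, so taking residues yields

$$(1+o_{\mathbb P}(1))\,\tilde w=G_0(1/\sigma)w+o_{\mathbb P}(1).\tag{16}$$

Let $W_0=I$, and let $W_k$ be the sum of $F_{i_1}\cdots F_{i_k}$ over labelings with consecutive labels distinct. Each $W_k$ is symmetric, and

$$G_0(z)=I+(1-N^{-1})\sum_{k\ge1}z^kW_k.$$

We claim that for $k,l<L$ and unit vectors $a,b$,

$$\mathbb E\big(a^\top W_kW_lb-1_{k=l}\,a^\top\bar\Phi^k(I)b\big)^2\lesssim\delta\,\bar\tau^{k+l}.\tag{17}$$

For $k+l\ge1$, Lemma 3.4 gives $\mathbb E(a^\top W_{k+l}b)^2\lesssim\delta^4\bar\tau^{k+l}$. This settles the case $kl=0$.

For $k,l\ge1$, write $a^\top W_kW_lb=a^\top W_{k+l}b+\Upsilon$. Here $\Upsilon$ collects the labelings whose two labels at the junction agree, so it is a sum of words with one special position. Expand $\mathbb E\Upsilon$ and $\mathbb E\Upsilon^2$ by (9). Patterns of positive defect contribute $\lesssim\delta\bar\tau^{(k+l)/2}$ and $\lesssim\delta\bar\tau^{k+l}$ respectively.

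In a pattern of defect zero, the special positions are singletons, all other blocks are pairs, and no edge is simple. Number the positions of a word so that its special position is $0$. Suppose $\{0\},\{-1,1\},\dots,\{-j,j\}$ are blocks. The last of these has a simple edge unless the word ends on both sides or $\{-j-1,j+1\}$ is a block. By induction, $k=l$ and each word is paired with itself by reflection.

This unique pattern has $c_\pi=1-O(L^2/N)$. Its value is $a^\top\bar\Phi^k(I)b$ for one word and the square of that for two words. Lemma 3.4 also gives $|a^\top\bar\Phi^k(I)b|\lesssim\bar\tau^k$. This proves (17).

Let $P$ be the projection onto $\mathbb R^{D_x}$. Since $PF_i=F_i(I-P)$, we have $PW_k=W_kP_k$, where $P_k=P$ for even $k$ and $P_k=I-P$ for odd $k$. For the same reason, $P_k\bar\Phi^k(I)P_k=\bar\Phi^k(P)$.

Apply (17) with $a=P_kw$ and $b=P_lw$, and sum with weights $\sigma^{-k-l}$. Because $\bar\tau/\sigma^2\le1-c$,

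$$\|PG_0(1/\sigma)w\|^2=\sum_{k<L}\sigma^{-2k}\,w^\top\bar\Phi^k(P)w+o_{\mathbb P}(1).$$

We have $\|\bar\Phi^k-\Phi^k\|\le Ck\bar\tau^k/N$ and $\|P\|_F\le C\sqrt N$. So the sum equals ${\rm tr}(PQ)+o(1)$, where

$$Q=\sum_{k\ge0}\sigma^{-2k}\Phi^k(ww^\top).$$

This matrix solves $Q=ww^\top+\sigma^{-2}\Phi(Q)$. Its diagonal blocks therefore solve (8), uniquely because $\sigma^2>\tau$.

Finally, Hölder's inequality gives $\|\Phi(ww^\top)\|_F^2=N^2\,\mathbb E(w^\top H_1H_2w)^2\le C/N$. Hence $0\le{\rm tr}(P\Phi^k(ww^\top))\le C\tau^{k-1}$ for $k\ge1$, which gives the stated bounds on ${\rm tr}\,Q_x$. By (16), $\|\tilde u\|^2={\rm tr}\,Q_x+o_{\mathbb P}(1)$. The same argument applies to $\tilde v$, and (iii) follows. ∎

## 4. Results for Specific Models

In this section $N/D_x\to\alpha_x$ and $N/D_y\to\alpha_y$, with both limits in $(0,\infty)$. We observe $x=s_x\odot x_\star$ and $y=s_y\odot y_\star$ for binary masks $s_x,s_y$. The corollaries are proved in Appendix A.4.

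### 4.1. Missingness Effects

**Corollary 4.1** (Arbitrary patterns). *Let $(x_\star,y_\star)$ be centered Gaussian with identity covariances and cross-covariance $\theta uv^\top$, where $\theta<1$. Let the masks be independent of the data, with any joint law under which each pair of an $x$-feature and a $y$-feature is observed with probability $\rho>0$. Then $\sigma=\rho\theta$ and $\tau\to\rho/\sqrt{\alpha_x\alpha_y}$. If $\theta>(\alpha_x\alpha_y)^{-1/4}\rho^{-1/2}$, then in probability*

$$R_x^2\to\frac{\alpha_x\alpha_y\rho^2\theta^4-1}{\alpha_y\rho\theta^2(\alpha_x\rho\theta^2+1)},\qquad R_y^2\to\frac{\alpha_x\alpha_y\rho^2\theta^4-1}{\alpha_x\rho\theta^2(\alpha_y\rho\theta^2+1)}.$$

These are the formulas first predicted by Gjølbye et al. For hollow PLS they hold whether single entries, blocks or whole views go missing.

**Corollary 4.2** (Signal-dependent missingness and heavy tails). *Let $x_\star\sim\mathcal N(0,I)$, $t=u^\top x_\star$ and $y_\star=\theta tv+\mathsf z$. The noise $\mathsf z$ is independent of $x_\star$, with i.i.d. entries from a fixed symmetric law of unit variance. Given $t$, let the masks be independent of the data and observe each cross-view pair with probability $\rho(t)$, where $\mathbb E\rho(t)>0$. Then $M=\sigma uv^\top$ and $\sigma^2/\tau\to(\theta/\theta_{\rm crit})^2$, where*

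$$\theta_{\rm crit}=\frac{\sqrt{\mathbb E\rho(t)}}{(\alpha_x\alpha_y)^{1/4}\,\mathbb E[t^2\rho(t)]}.$$

*All of Theorem 3.2 applies for sub-exponential noise. Parts (i) and (ii) hold whenever the noise has a finite moment of order $\nu>8/3$, which includes Student-$t(3)$.*

At a fixed average retention rate, losing the samples with large $|t|$ therefore raises the threshold, by the factor $\mathbb E\rho(t)/\mathbb E[t^2\rho(t)]$.

### 4.2. Comparison with PLS-SVD

Take the supercritical case of Corollary 4.1 and append to $x$ one independent $\mathcal N(0,A^2)$ feature, with $A$ fixed. This changes $\Phi$ by $O(N^{-1/2})$ in norm and $\Phi(ww^\top)$ by $O(1/N)$. The limiting threshold and overlaps of hollow PLS are therefore unchanged.

For PLS-SVD, with $\hat M=X^\top Y/N$, the squared overlap is at most $\|\hat M^\top u\|^2/\|\hat M\|^2$. The numerator is $O_{\mathbb P}(1)$ and does not depend on $A$, while the new row of $\hat M$ has norm of order $A$. So one irrelevant feature reduces the PLS-SVD overlap to $O_{\mathbb P}(A^{-2})$.

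### 4.3. Practical Diagnostics

Splitting the sample in half doubles $\tau$, which accounts for the factor $\sqrt2$ in the split-half diagnostic. The estimate (2) has no such loss.

Outliers can also be certified from the data. Put

$$\hat h^2=\sum_{i\ne j}(K_x)_{ij}^2(K_y)_{ij}^2.$$

Up to a factor $1-1/N$, this is a U-statistic with kernel $N^2\kappa^2$, which has bounded variance under Assumption B. By (5), $\tau\le\hat h+o_{\mathbb P}(1)$, with equality for independent views. With probability tending to one, every eigenvalue of modulus above $\hat h+\varepsilon$ therefore estimates some $\sigma_j^2$.

## 5. Conclusion

Deleting two diagonals gives a form of PLS whose threshold and accuracy can be computed for general data distributions. The threshold is $\sigma^2=\tau$, the overlaps follow from (8), and (2) estimates them from the data.

The results have four limits. They concern independent samples, so they do not cover a design that is exactly whitened before masking. They recover the directions of the observed matrix $M$, which informative or unequal missingness can move away from those of the complete data. We prove only an upper bound on the radius of the bulk, and we make no claim about (2) inside it. Finally, Theorem 3.3 is a worst case over couplings at large $N/D$, and a particular known model may allow a lower threshold.

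## Impact Statement

These results let practitioners assess a shared component without modelling the noise. A large $\hat R_x^2$ indicates accuracy for the observed data law. It does not rule out bias caused by the missingness mechanism.

# A. Technical Details

## A.1. The Tensor of a Block

To a block with $m$ positions, attach the tensor $N\,\mathbb E[F^{\otimes m}]$, with $F^2$ at any special position. Let $\mathcal T$ be the result of contracting $e\le5$ of its $2m$ indices with deterministic unit vectors. We show that for $m\le4L$,

$$\|\mathcal T\|_F\le\ell^m\,\delta^{2m-4+e},\qquad\ell=(\log N)^C.\tag{18}$$

**Under Assumption A.** Here $m\ge2$ and there are no special positions. We may take $c\le1$ in (3) and (4). Put $\delta=N^{-c/14}$.

Since $\langle H,H'\rangle=2\kappa$, condition (3) gives $N\|\mathbb EH^{\otimes j}\|_F\le C^jN^{-c(j-2)/2}$ for $j\ge2$. Expanding $F=H-\mathcal M/N$, with $\|\mathcal M\|_F\le C$, gives

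$$N\|\mathbb EF^{\otimes m}\|_F\le C^mN^{-c(m-2)/2}=C^m\delta^{7(m-2)}.$$

Contraction with a unit vector does not increase the norm. This proves (18) for $m\ge3$, and for $m=2$ with $e=0$. For $m=2$ and $e\ge1$, condition (4) gives $N\|\mathbb E[Fa\otimes F]\|_F\le CN^{-c}\le C\delta^5$.

**Under Assumption B.** Let $f_1,\dots,f_m$ be the factors after contraction, where $f_t$ has $e_t\in\{0,1,2\}$ contracted indices. With primes denoting an independent copy,

$$\|\mathcal T\|_F^2=N^2\,\mathbb E\prod_t\langle f_t,f_t'\rangle.$$

Write each occurrence of $\mathcal M/N$ as the mean of $H$ at an auxiliary independent sample. Then $F$ and $F^2$ are conditional averages of sums of at most 16 terms $\varrho\,\zeta_1\zeta_2^\top$. Each $\zeta$ is a vector $\xi$ or $\eta$. Up to sign, $\varrho$ is either 1 or an inner product of two such vectors.

For independent $\zeta,\zeta'$ and a unit vector $a$, Assumption B gives

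$$\|\varrho\|_q\le(Cq)^C,\qquad\|a^\top\zeta\|_q+\|\zeta^\top\zeta'\|_q\le(Cq)^CN^{-1/2}.$$

In $\langle f_t,f_t'\rangle$, a free index contributes a factor $\zeta^\top\zeta'$, and a contracted index contributes $(a^\top\zeta)(a^\top\zeta')$. By the inequalities of Jensen and Hölder,

$$\|\langle f_t,f_t'\rangle\|_m\le(Cm)^CN^{-1-e_t/2}.$$

Hence $\|\mathcal T\|_F^2\le(Cm)^{Cm}N^{2-m-e/2}$. This is (18) with $\delta=N^{-1/4}$, for every $m\ge1$.

## A.2. Proof of Lemma 3.4

Contract the tensor of each block with the end vectors attached to it, and call its remaining indices *legs*. Then ${\rm val}(\pi)$ is the contraction of these tensors along the edges of the multigraph. We use two consequences of the Cauchy–Schwarz inequality.

- **(a)** Contracting two tensors along any set of index pairs gives norm at most the product of their norms. So a loopless network is bounded by the product of its Frobenius norms.
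- **(b)** Contracting $\mathcal T$ and $\mathcal T'$ along a single index gives norm at most $\sup_{\|a\|=1}\|\mathcal T(a)\|_F\,\|\mathcal T'\|_F$, where $a$ is inserted at that index.

**Links and chains.** A *link* is a block with two non-special positions and four legs, of which two go to one block and two go to another. All other blocks are *core*. Let $r$ be the number of positions in core blocks.

Every connected component of the multigraph contains the end of a word, and hence a core block. So the links form *chains*: maximal paths of links joined by double edges, with two legs going to a core block at each extremity. There are at most $r/2$ chains.

Call a link *straight* if each of its positions has one leg toward each neighbor, and a *turn* otherwise. Two turns in one chain would enclose a cycle of consecutive positions, which is impossible. So each chain has at most one turn.

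As an operator from one pair of legs to the other, a straight link is $N\,\mathbb E[F\otimes F]$ up to a swap of legs. Its operator norm is $\|\bar\Phi\|\le\bar\tau$. In a chain of $q$ links, bound one link by (18), choosing the turn if there is one, and bound the others in operator norm. The chain then contracts to a four-leg tensor of norm at most $\ell^2\bar\tau^{q-1}$.

**The value of a pattern.** Links have no simple edges, so simple edges join core blocks. Contract $\mu$ disjoint simple edges. By (b) and (18), each gains a factor $\delta$. None creates a loop, because the edges are simple.

The exponents in (18) sum over all blocks to $2(\Delta-n_1)+2p$, and links contribute zero. There are $(n-r)/2$ links, and $c\le\bar\tau\le C$. By (a),

$$|{\rm val}(\pi)|\le(C\ell^2)^r\,\delta^{d(\pi)}\,\bar\tau^{n/2}.\tag{19}$$

**The size of the core.** Call a block *exceptional* if it has at least three positions or contains a first, last or special position. Exceptional blocks have $O(\Delta+1)$ positions in total, and hence $O(\Delta+1)$ neighbors.

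Let $\beta$ be a core block that is neither exceptional nor adjacent to an exceptional block. It has four legs, all leading to four-leg blocks. They cannot all lead to the same block, since the two blocks would then form a component with no word end. Since $\beta$ is not a link, it has a simple edge.

Take a maximal matching among the simple edges that join four-leg blocks. It has at most $\mu$ edges, and every such $\beta$ is matched or adjacent to a matched block. So there are at most $10\mu$ such blocks. Consequently

$$r\le C(\Delta+\mu+1)\le C(d(\pi)+1).\tag{20}$$

**Counting patterns.** The core positions and their partition can be chosen in at most $n^{2r}$ ways. The remaining positions form at most $r$ maximal intervals. Each chain consists of exactly two of them, since it has four outer legs.

If the chain has no turn, its two intervals are matched in the same or in the reverse order. If it has a turn, each interval is folded about its midpoint and the two midpoints are paired. So there are at most $(3n^3)^r$ patterns with $r$ core positions.

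By (19), (20) and $n\le4L$, the patterns of defect $d$ contribute at most $(\log N)^{C(d+1)}\delta^d\bar\tau^{n/2}$. Summing over $d\ge d_0$ proves the lemma. ∎

## A.3. Proof of Theorem 3.3

Fix $\gamma_1\in(\gamma,1)$. In the first three steps, $o(1)$ denotes a quantity that is uniformly small when $\alpha_0$ and $D$ are large.

**The couplings.** Draw $g\sim\mathcal N(0,I_{D_x}/D)$, conditioned on

$$\|g\|\le2,\qquad\Big|\frac{D\|\Sigma_xg\|^2}{\|\Sigma_x\|_F^2}-1\Big|\le D^{-1/4}.$$

This event has probability tending to one by Chebyshev's inequality. Draw $h$ independently in the same way for $y$. Put

$$s^2=\frac{\gamma_1D^2}{N\|\Sigma_x\|_F\|\Sigma_y\|_F}\le\frac C{\alpha_0},\qquad T=\frac1{2\sqrt s}.$$

Let $f_g(x)$ be $g^\top x$ clipped to $[-T,T]$ and then centered under $P_x$. Define $f_h(y)$ likewise. The density

$$1+s\,f_g(x)f_h(y)$$

with respect to $P_x\otimes P_y$ takes values in $[0,2]$ and preserves both marginals.

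**Signal strength.** The cross-covariance is $s\,m_gm_h^\top$, where $m_g=\mathbb E[xf_g(x)]$. The fourth-moment bound gives $\|m_g-\Sigma_xg\|\le C/T^2$. Hence $\|m_g\|^2=(1+o(1))\|\Sigma_x\|_F^2/D$, and

$$\sigma^2=(1+o(1))\gamma_1\tau_0,\qquad\tau_0:=\|\Sigma_x\|_F\|\Sigma_y\|_F/N\ge cD/N.$$

The matrices $\mathbb E[f_g\,xx^\top]$ and $\mathbb E[f_h\,yy^\top]$ have bounded operator norm. So the first term in (1) is $\tau_0+O(sD/N)$. The second is $O(1/N)$, because the density is at most 2. Thus $\tau=(1+o(1))\tau_0$, which proves claim 1.

**Second moment.** Fix $g'$ in the support of the prior, and let $O_x(g)=\mathbb E[f_gf_{g'}]$. This function is odd. For $\|g_1\|,\|g_2\|\le2$, Hölder's inequality on the event that clipping occurs gives

$$\big|O_x(g_1)-O_x(g_2)-(g_1-g_2)^\top m_{g'}\big|\le C\|g_1-g_2\|/T^2.$$

Extend $O_x$ by composing it with the projection onto this ball. The extension is odd and Lipschitz with constant $(1+o(1))\|\Sigma_x\|_F/\sqrt D$. For unconditioned $g$, Gaussian concentration gives

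$$\mathbb Ee^{tO_x}\le e^{t^2\nu_x/2},\qquad\nu_x=(1+o(1))\|\Sigma_x\|_F^2/D^2.$$

Define $O_y$ and $\nu_y$ in the same way. Let $\mathsf g$ be an independent standard normal variable. For $t^2\nu_x\nu_y<1$,

$$\mathbb Ee^{tO_xO_y}\le\mathbb Ee^{t^2\nu_xO_y^2/2}=\mathbb Ee^{t\sqrt{\nu_x}\,\mathsf gO_y}\le(1-t^2\nu_x\nu_y)^{-1/2}.$$

Let $\mathcal L_{g,h}$ be the likelihood ratio of $N$ samples, let $\bar{\mathcal L}$ be its prior mean, and let $\mathbb E_0$ denote expectation under independence. Then

$$\Xi:=\mathbb E_0[\mathcal L_{g,h}\mathcal L_{g',h'}]=(1+s^2O_xO_y)^N\le e^{Ns^2O_xO_y}.$$

We have $(Ns^2)^2\nu_x\nu_y=(1+o(1))\gamma_1^2$, and conditioning the prior costs a bounded factor. So for $\alpha_0$ large, $\mathbb E\,\Xi^q\le C$ for some fixed $q>1$. In particular $\mathbb E_0\bar{\mathcal L}^2=\mathbb E\,\Xi\le C$, which proves claim 2.

**No recovery.** Fix this $\alpha_0$ and any $\varepsilon>0$. Let $\mathcal E$ be the event that two draws $u=m_g/\|m_g\|$ and $u'=m_{g'}/\|m_{g'}\|$ satisfy $|u^\top u'|>\varepsilon$.

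For a unit vector $a$, the map $g\mapsto a^\top m_g$ is odd and $C$-Lipschitz. Also $\|m_g\|\ge c$. So the prior probability of $\mathcal E$ tends to zero, and Hölder's inequality gives $\mathbb E[\Xi1_{\mathcal E}]\to0$.

Now take two independent posterior draws. Splitting according to whether $\bar{\mathcal L}<t$ shows that, for every $t>0$,

$$\mathbb P(\mathcal E)\le t+t^{-1}\,\mathbb E[\Xi1_{\mathcal E}].$$

Hence $\mathbb E(u^\top u')^2\to0$ for posterior draws. Every unit-vector estimator then satisfies

$$\mathbb E(\hat u^\top u)^2\le\mathbb E\big\|\mathbb E[uu^\top\mid X,Y]\big\|_F\le\big(\mathbb E(u^\top u')^2\big)^{1/2}\to0.$$

The argument for $v$ is the same. ∎

## A.4. Proofs of the Corollaries

**Computing $M$ and $\tau$.** Averaging over the masks gives $M=\rho\theta uv^\top$ in Corollary 4.1 and $M=\theta\,\mathbb E[t^2\rho(t)]\,uv^\top$ in Corollary 4.2.

Let $S,S'$ have Frobenius norm at most one. In Corollary 4.1, Wick's formula gives

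$$\mathbb E[(x_\star^\top Sx_\star)(y_\star^\top S'y_\star)]={\rm tr}\,S\;{\rm tr}\,S'+O(1),\qquad\mathbb E(x_\star^\top Sy_\star)^2=O(1).$$

In Corollary 4.2 the views are independent given $t$. The first conditional expectation equals

$$\big({\rm tr}\,S+(t^2-1)u^\top Su\big)\big({\rm tr}\,S'+\theta^2t^2v^\top S'v\big),$$

and the second is at most $(1+t^2)(1+\theta^2t^2)$.

Apply these formulas to $S,S'$ with the masked rows and columns set to zero, and average. Writing $\bar\rho$ for $\rho$ or $\mathbb E\rho(t)$, we get in both models

$$\mathbb E[(x^\top Sx)(y^\top S'y)]=\bar\rho\;{\rm tr}\,S\;{\rm tr}\,S'+O(\sqrt N),\qquad\mathbb E(x^\top Sy)^2=O(1).$$

Hence $\tau\to\bar\rho/\sqrt{\alpha_x\alpha_y}$. For Gaussian or sub-exponential noise, Assumption B follows by conditioning on the masks, and also on $t$ in Corollary 4.2.

**Overlaps in Corollary 4.1.** Here the error in the first formula of the last display is only $O(1)$. Also $\|Q_y\|_F\le{\rm tr}\,Q_y\le C$, and likewise for $Q_x$. Taking traces in (8) gives

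$${\rm tr}\,Q_x=1+\frac{{\rm tr}\,Q_y}{\alpha_x\rho\theta^2}+o(1),\qquad{\rm tr}\,Q_y=1+\frac{{\rm tr}\,Q_x}{\alpha_y\rho\theta^2}+o(1).$$

Solving these equations yields the stated limits.

**Heavy tails in Corollary 4.2.** We may assume $\nu<4$. Set to zero every noise entry exceeding $N^{2/\nu}$ in absolute value. With probability tending to one, this does not alter the data. It leaves $M$ unchanged and changes $\tau$ by $o(1)$. We verify Assumption A for the truncated law.

Condition on $t,t'$ and the masks. The two views are then independent, and their second-moment matrices are bounded in operator norm by polynomials in $t,t'$. This gives $\|\kappa\|_2\le C/N$. With the Cauchy–Schwarz inequality, it also bounds the squares of the norms in (4) by $CN^{3/2}$.

Bernstein's inequality gives $\|y^\top y'\|_q\le(Cq)^CN^{4/\nu}$, and we also have $\|x^\top x'\|_q\le(Cq)^C\sqrt N$. So

$$\|\kappa\|_q\le(Cq)^CN^{-c_2},\qquad c_2=\tfrac32-\tfrac4\nu>0.$$

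For $3\le m\le4L$, put $\vartheta=1/\log N$ and $q=2(m-2+\vartheta)/\vartheta$. Hölder's inequality gives

$$\mathbb E|\kappa|^m\le\|\kappa\|_2^{2-\vartheta}\,\|\kappa\|_q^{m-2+\vartheta}\le CN^{-2}N^{-c_2(m-2)/2}.$$

This is (3). ∎
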